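# Does the association term help? Exact risk of joint association and classification analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint association and classification analysis (JACA) estimates the discriminant vectors of several views at once, penalizing disagreement between their scores. It is consistent under a factor model in which the discriminant vectors are also canonical vectors. We ask whether, under that model and with complete data, the penalty improves accuracy. We derive the exact asymptotic risk without the sparsity penalty, for any numbers of views, classes and shared factors, allowing each view to have dimension proportional to the sample size. With two views, every positive weight on association gives strictly larger risk than separate discriminant analysis, in both views. The same holds for more views unless the number of shared factors is comparable to the sample size, and we show that this exception is necessary. Factors shared between the views can be exploited by a *negative* weight on association, which keeps the problem convex. For two classes and diffuse shared factors, sparse JACA is asymptotically equivalent to separate sparse discriminant analysis after discarding an explicit fraction of the subjects.

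## 1 Introduction

Multi-omics studies record several sets of variables, or views, on each subject, often together with a disease subtype. One can then estimate the directions that separate the subtypes either one view at a time or jointly.

Zhang and Gaynanova (2018) give an appealing argument for joint estimation. In their factor model, the vectors of linear discriminant analysis (LDA) in each view are among the vectors of canonical correlation analysis (CCA) between the views. Their method, JACA, therefore puts weight $\alpha\in(0,1]$ on the LDA criteria and weight $1-\alpha$ on a CCA criterion. They prove consistency, recommend $\alpha\in[0.5,0.7]$ empirically, and leave open the theoretical choice of $\alpha$ and of view-specific weights.

Their convergence rate does not depend on $\alpha$, and $\alpha=1$ is separate LDA. So a more basic question is also open: *when the model holds and every subject is fully observed, does the association term improve the estimates at all?*

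We obtain four results. First, we find the exact asymptotic risk for every positive definite weighting of the views. Secondly, we prove that positive association weights strictly increase this risk when there are two views, or when the shared factors are few relative to the sample size. An example shows that some such condition is needed. Thirdly, we show that a weight $\alpha>1$ lowers the risk in a view exactly when that view shares a non-class factor with another. Finally, we quantify the loss for the sparse estimator when the dimension can greatly exceed the sample size.

Section 2 describes the model and the estimator. Section 3 gives the risk formula and Section 4 the comparison with separate LDA. Section 5 treats the sparse case, Section 6 gives closed-form examples, and Section 7 discusses scope. All proofs are in the Appendix.

### 1.1 Relation to prior work

The closest observation we know of is due to Gross and Tibshirani (2015), who introduced a two-view criterion of this type for a continuous response. They report that it did not improve prediction in their simulations. One possible cause of such a failure is that the association term changes the population target. In the model studied here the target directions are unchanged, so the comparison concerns variance.

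Ding et al. (2022) study an equivalent family of criteria under the name cooperative learning. In a factor model with one variable per view, they show that a small agreement penalty improves on concatenating the views. In our parametrization this is a local statement at $\alpha=D$, where $D$ is the number of views. Theorem 1 covers all $\alpha\in(0,D)$ in growing dimension. We know of no earlier exact high-dimensional risk formula for this family.

Agreement penalties are also known as co-regularization (Sindhwani et al., 2005). Rosenberg and Bartlett (2007), Kakade and Foster (2007) and Wang (2019) give upper bounds that exploit agreement, mainly on unlabeled data. Wang and Zhou (2017) show that co-regularization can miss the optimal classifier when the views carry different information. These results do not compare the exact risks of two consistent estimators on the same labeled sample.

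Our tools have established sources. We write JACA as a system of seemingly unrelated regressions (Zellner, 1962). We analyze it by deleting one subject or one group of variables, in the manner of Silverstein and Bai (1995) and El Karoui et al. (2013). Uniqueness of our fixed point uses a monotonicity argument of the kind in Yates (1995). The expansion in Section 5 follows the idea of Bellec and Kuchibhotla (2019).

### 1.2 Notation

We write $\circ$ for the entrywise product, $M^+$ for the Moore–Penrose inverse, and $\preceq$ for the positive semidefinite order. The operator norm is $\|M\|$, and the largest absolute entry is $\|M\|_{\max}$. The vector of ones is $\mathbf 1$ and the coordinate vectors are $\mathbf e_d$. The matrix $\operatorname{diag}_j(a_j)$ is diagonal with entries $a_j$. The sample size is $n$, and $\nu=n-1$. Positive constants $C$ and $\delta$ do not depend on $n$ and may change between lines.

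## 2 Model and estimator

### 2.1 The factor model in canonical coordinates

There are $K$ classes and $D\ge2$ views $x_d\in\mathbb R^{p_d}$. The model of Zhang and Gaynanova (2018) is
$$x_d=\Delta_du_y+A_du+\widetilde\Sigma_d^{1/2}e_d. \tag{1}$$
Here $u_y\in\mathbb R^{K-1}$ is a function of the label $y$ with mean zero and identity covariance, and $u\in\mathbb R^q$ contains the other shared factors. The matrix $\Delta_d$ has full column rank, and the columns of $\widetilde\Sigma_d^{-1/2}[\Delta_d\ A_d]$ are orthogonal. We take $u,e_1,\dots,e_D$ to be independent standard normal vectors, independent of $y$.

Multiply (1) by $\widetilde\Sigma_d^{-1/2}$, extend the normalized nonzero columns to an orthonormal basis, and rescale the coordinates. This gives the following form.

**Assumption 1.** After an invertible linear transformation of each view, $x_d=(s_d,z_d)$ with
$$s_{dj}=u_{yj}+\sigma_{dj}\xi_{dj}\quad(j\le K-1),\qquad z_{dk}=b_{dk}u_k+(1-b_{dk}^2)^{1/2}\varepsilon_{dk}\quad(k\in I_d).$$
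The set $I_d\subset\mathbb N$ has $m_d=p_d-K+1$ elements, $\sigma_{dj}>0$, $b_{dk}\in[0,1]$, and $b_{dk}=0$ for $k>q$. All $\xi_{dj},u_k,\varepsilon_{dk}$ are independent standard normal variables, independent of $y$.

The vector $s_d$ is the population discriminant score, and $\sigma_{dj}^{-2}$ is the Fisher ratio of its $j$th component. The vectors $z_d$ carry no class information. We set $z_{dk}=0$ for $k\notin I_d$ and let
$$R_k=\operatorname{Cov}(z_{1k},\dots,z_{Dk})\in\mathbb R^{D\times D}.$$
This matrix has nonnegative entries, and it is diagonal for $k>q$.

### 2.2 Connection between JACA and seemingly unrelated regressions

Let $X_d$ and $U$ be the column-centered matrices of $x_d$ and $u_y$ for $n$ independent subjects. Up to a rotation, which only rotates the estimate, the response used by JACA is $\widetilde Y=U(U^\top U/n)^{-1/2}$. After multiplication by $D$, its objective is
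$$\frac{\alpha}{2n}\sum_d\|\widetilde Y-X_dW_d\|_F^2+\frac{1-\alpha}{2n(D-1)}\sum_{d<l}\|X_dW_d-X_lW_l\|_F^2+D\sum_d\lambda_d\operatorname{Pen}(W_d), \tag{2}$$
where $\operatorname{Pen}$ sums the Euclidean norms of the rows. The quadratic part equals
$$\frac1{2n}\sum_{d,l}\Omega_{dl}\,\langle\widetilde Y-X_dW_d,\ \widetilde Y-X_lW_l\rangle, \tag{3}$$
where $\Omega=\Omega_\alpha$ has unit diagonal and off-diagonal entries $-(1-\alpha)/(D-1)$. This is generalized least squares for $D$ regressions with a common response.

The eigenvalues of $\Omega_\alpha$ are $\alpha$ and $(D-\alpha)/(D-1)$, so (2) is convex for all $\alpha\in(0,D)$. The value $\alpha=1$ gives separate LDA, and the endpoint $\alpha=D$ gives LDA on the concatenated views. Cooperative learning with agreement parameter $\rho$ corresponds to $\alpha=D/\{1+\rho(D-1)\}$.

**Definition 1.** An *agreement matrix* is a symmetric matrix with negative off-diagonal entries and positive row sums.

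Agreement matrices are positive definite. They are exactly the matrices obtained by giving each squared norm in (2) its own positive weight. They include $\Omega_\alpha$ for $0<\alpha<1$.

Until Section 5, $\widehat W_d$ denotes the minimizer of (3). It is equivariant under invertible transformations of each view, so we may use the coordinates of Assumption 1. Split it into blocks $\widehat W_{ds}$ and $\widehat W_{dz}$. Up to an invertible linear map, the fitted score of a new subject is
$$s_d+E_d^\top z_d,\qquad E_d=\widehat W_{dz}\widehat W_{ds}^{-1}.$$
Estimation thus adds independent Gaussian noise, with covariance $E_d^\top E_d$, to the population score. This covariance is our measure of error. Like the classification rule, it ignores rescaling and rotation of $\widehat W_d$.

## 3 Exact asymptotic risk

**Assumption 2.** The numbers $D$, $K$, $\sigma_{dj}$ and the positive class probabilities are fixed. As $n\to\infty$, each $m_d\to\infty$, and $\gamma_d:=m_d/\nu\le\bar\gamma$ for a fixed $\bar\gamma<1$.

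The dimensions may grow at different rates, and their sum may exceed $n$. Nothing is assumed about $q$, the loadings $b_{dk}$ or the covariances $\widetilde\Sigma_d$.

Given $\Omega\succ0$, let $Q\succ0$ be the $D\times D$ solution of
$$Q^{-1}=\Omega^{-1}+F(Q),\qquad F(Q)=\frac1\nu\sum_kR_k\circ G_k,\qquad G_k=(R_k\circ Q)^+. \tag{4}$$
Define a linear map on symmetric $D\times D$ matrices by
$$\mathcal L(Y)=\frac1\nu\sum_kR_k\circ\big[G_k\{R_k\circ(QYQ)\}G_k\big].$$
For $j\le K-1$, let $c_j=(c_{1j},\dots,c_{Dj})^\top$ and $t_j=\mathbf 1-c_j$ solve the linear system
$$(Qt_j)_d=Q_{dd}\,\sigma_{dj}^2\,c_{dj},\qquad d=1,\dots,D. \tag{5}$$
Finally, put
$$V_j=t_jt_j^\top+\operatorname{diag}_d(\sigma_{dj}^2c_{dj}^2),\qquad \Gamma_j=\sum_{i\ge1}\mathcal L^i(V_j). \tag{6}$$
Lemma 1 shows that $Q$ exists and is unique, and that the series converges.

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $\Omega\succ0$ and all $d,l$,*
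$$\widehat W_{ds}=\operatorname{diag}_j(c_{dj})+o_p(1),\qquad \widehat W_{dz}^\top\operatorname{Cov}(z_d,z_l)\widehat W_{lz}=\operatorname{diag}_j\{(\Gamma_j)_{dl}\}+o_p(\sqrt{\gamma_d\gamma_l}).$$

Define the *risk*
$$\mathcal E_{dj}(\Omega)=(\Gamma_j)_{dd}/c_{dj}^2,$$
with the value $\infty$ if $c_{dj}=0$. When the $c_{dj}$ stay away from zero, Theorem 1 gives $E_d^\top E_d=\operatorname{diag}_j\{\mathcal E_{dj}(\Omega)\}+o_p(\gamma_d)$.

For $\Omega=I$ we have $Q=\operatorname{diag}_d(1-\gamma_d)$ and $c_{dj}=1/(1+\sigma_{dj}^2)$. This recovers the classical behavior of LDA (see Raudys and Young, 2004):
$$\mathcal E_{dj}^{\rm sep}=\frac{\gamma_d}{1-\gamma_d}\,(\sigma_{dj}^4+\sigma_{dj}^2). \tag{7}$$
The term $\sigma_{dj}^4$ comes from estimating the class means, and $\sigma_{dj}^2$ from estimating the within-class covariance.

## 4 Effect of the association term

### 4.1 Positive weights

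Our main result is the following comparison.

**Theorem 2.** *Let $\Omega$ be an agreement matrix. There is $\delta>0$, depending only on $\Omega$, $\bar\gamma$ and the $\sigma_{dj}$, with the following property. If $D=2$, or if $q\le\delta n$, then*
$$\mathcal E_{dj}(\Omega)\ge(1+\delta)\,\mathcal E_{dj}^{\rm sep}\qquad\text{for every }d\text{ and }j.$$

In particular, a weak view does not gain from a strong one, however the positive weights are chosen.

**Corollary 1.** *Suppose Assumptions 1 and 2 and the conditions of Theorem 2 hold. With probability tending to one over the training sample, the following statements hold for a new subject.*

1. *In each view, the JACA score has, up to an invertible linear map, the same joint law with $y$ as the separate LDA score plus independent nondegenerate Gaussian noise. The smallest misclassification rate attainable from it is strictly larger.*
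2. *If $q=o(\min_dm_d)$, the same holds for the scores of all views taken together. If also $K=2$, every pair of JACA scores has a smaller correlation than the corresponding pair of separate LDA scores.*

**Remark 1.** The association term makes each view predict a mixture of the labels and the other views' scores. This has two costs. The other scores contain within-class noise, which the labels do not. Also, a chance correlation between a shared factor and the labels appears in several views at once, so agreement amplifies it.

The condition on $q$ in Theorem 2 cannot be dropped for arbitrary $D$.

**Proposition 1.** *There are $D$, $\alpha\in(0,1)$ and a model satisfying Assumptions 1 and 2, with $K=2$ and $q=\nu/2$, for which $\mathcal E_{11}(\Omega_\alpha)\le0.95\,\mathcal E_{11}^{\rm sep}$.*

The example uses many views, and each factor is present in only some of them. Assumption 1 permits this, whereas Zhang and Gaynanova (2018) require each $A_d$ to have full column rank.

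### 4.2 Negative weights

Let $\gamma_{dl}=\nu^{-1}\sum_k(R_k)_{dl}^2$. For $d\ne l$, $\nu\gamma_{dl}$ is the sum of the squared canonical correlations between the two views that are unrelated to class.

**Theorem 3.** *Fix $d$ and $j$, and let $D$ and $q$ be arbitrary.*

1. *If $\gamma_{dl}=0$ for all $l\ne d$, then $\mathcal E_{dj}(\Omega)\ge\mathcal E_{dj}^{\rm sep}$ for every $\Omega\succ0$.*
2. *In general,*
$$\frac{\partial}{\partial\alpha}\log\mathcal E_{dj}(\Omega_\alpha)\Big|_{\alpha=1}=-\frac{2(1-\gamma_d)}{(D-1)\gamma_d}\sum_{l\ne d}\frac{(1-\gamma_l)\,\gamma_{dl}}{(1-\gamma_{dl})^2}\,\frac{\sigma_{lj}^2}{1+\sigma_{lj}^2}.$$

Thus some $\alpha>1$ has smaller risk than separate LDA in view $d$ if and only if that view shares a non-class factor with another. A single $\alpha$ slightly above one lowers the risk in all such views. The derivative is $O(q/m_d)$, so this first-order gain matters when shared factors make up a substantial part of the view.

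## 5 The sparse case

We now restore the penalty in (2), work in the original coordinates, and allow $p=\max_dp_d$ to exceed $n$. We take $K=2$ and drop the index $j$. Let $\theta_d$ be the discriminant vector, scaled so that $s_d=\theta_d^\top x_d$, and let $\Sigma_d=\operatorname{Cov}(x_d)$.

**Assumption 3.** Model (1) holds with $D$, $\sigma_d$ and the class probabilities fixed, and $p\to\infty$. Each $\Sigma_d$ has unit diagonal and eigenvalues bounded away from zero and infinity. Each $\theta_d$ has at most $r$ nonzero entries, and
$$r^3(\log p)^2=o(n),\qquad r^3\log p\,\max_{d\ne l}\|A_dA_l^\top\|_{\max}^2=o(1).$$

The last condition holds if $q=0$, or if the shared factors are spread thinly over many variables.

For fixed $\alpha\in(0,1]$, let $c$ solve (5) with $Q=\Omega_\alpha$, and define
$$\kappa_d=1+\Big(\frac{1-\alpha}{D-1}\Big)^2\sum_{l\ne d}\frac{\sigma_l^2c_l^2}{(\sigma_d^4+\sigma_d^2)\,c_d^2}. \tag{8}$$
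We use tuning parameters of the usual order,
$$D\lambda_d=a_dc_d\{\kappa_d(\sigma_d^4+\sigma_d^2)\log p/n\}^{1/2},\qquad\text{with constants }a_d>\sqrt2. \tag{9}$$
The value $a_d=\sqrt2$ corresponds to the universal threshold for the noise in view $d$.

**Theorem 4.** *Under Assumption 3, fix a view $d$. Let $\widehat w_d$ be the sparse JACA estimate from $n$ subjects, tuned by (9). Let $\check w_d$ be the separate sparse LDA estimate from $\lfloor n/\kappa_d\rfloor$ subjects, tuned by (9) with $\alpha=1$, that sample size and the same $a_d$. The two samples can be coupled so that*
$$\left\|\frac{\widehat w_d}{\|\widehat w_d\|_2}-\frac{\check w_d}{\|\check w_d\|_2}\right\|_2=o_p(n^{-1/2}).$$

The whole remainder is smaller than the sampling error of a single coefficient. To this accuracy, running JACA amounts to ignoring the other views and discarding a fraction $1-1/\kappa_d$ of the subjects. For $\alpha<1$, this fraction tends to one as $\sigma_d\to0$ with the other $\sigma_l$ fixed.

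## 6 Examples

**Two views and no other factors.** Let $D=2$ and $q=0$, with common $\gamma$ and $\sigma$. By (4), $\omega=-Q_{12}/Q_{11}$ is the root in $(-1,1)$ of $\omega=(1-\alpha)\{1-\gamma(1-\omega^2)\}$. Then (5) and (6) give
$$\mathcal E(\Omega_\alpha)=\frac{\gamma\{\sigma^4+(1+\omega^2)\sigma^2\}}{1-\gamma(1+\omega^2)}.$$
One two-class simulation of Zhang and Gaynanova (2018) has $\sigma^2=1/4$, $\alpha=1/2$, $n=160$ and $p_1=p_2=100$. At these values the formula exceeds (7) by about 11%. For the same $\sigma$ and $\alpha$, (8) gives $\kappa_d=6/5$, which corresponds to losing one subject in six.

**All remaining variation shared.** Let the sets $I_d$ coincide, with all $b_{dk}=1$ and a common $\sigma$. Then $Q=(1-\gamma)\Omega$ and $\mathcal L(Y)=\gamma Y$, so
$$\mathcal E(\Omega_\alpha)=\frac{\gamma}{1-\gamma}\Big(\frac{\sigma^4}{\alpha^2}+\sigma^2\Big).$$
When the class signal is weak, $\alpha=1/2$ nearly quadruples the risk, while $\alpha$ close to $D$ divides it by nearly $D^2$.

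## 7 Discussion

Two criteria can identify the same directions without their sum estimating those directions better. Under the conditions of Theorem 2, no fixed $\alpha<1$ and no fixed set of positive view-specific weights matches separate LDA. For complete data, Theorem 3 suggests tuning $\alpha$ over $[1,D)$.

Zhang and Gaynanova (2018) report gains over separate sparse LDA in simulations. Their implementation of JACA also includes a ridge term and its own cross-validation criterion, so those comparisons vary more than $\alpha$. We have not rerun them. In their data applications the subtypes were derived from one of the views, and model (1) need not hold.

Our results do not cover unlabeled subjects, for whom the association term brings in additional data. Nor do they cover the ridge term, or the sparse estimator with $K>2$ or concentrated shared factors. We do not know the smallest $D$ for which Proposition 1 holds.

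## Appendix A. Proofs of the main results

Centering projects the data onto $\mathbf 1^\perp$, which we identify with $\mathbb R^\nu$. The centered Gaussian matrices then have $\nu$ independent rows. Let $S_d$ and $Z_d$ be the data matrices of $s_d$ and $z_d$, and put
$$\mathbf Z=\operatorname{diag}(Z_1,\dots,Z_D),\quad \boldsymbol\Omega=\Omega\otimes I_\nu,\quad H=\mathbf Z^\top\boldsymbol\Omega\mathbf Z,\quad T=H^{-1}\mathbf Z^\top\boldsymbol\Omega,\quad M=\boldsymbol\Omega-\boldsymbol\Omega\mathbf ZT.$$
The matrices $T$ and $M$ have blocks $T_{dl}$ and $M_{dl}$ indexed by views.

**Proof of Theorem 1.** Multiply all data on the left by an independent Haar orthogonal matrix. The estimate is unchanged, and the Gaussian matrices keep their law and remain independent of $U$. We may then write $U=\Xi_0(\Xi_0^\top\Xi_0)^{-1/2}(U^\top U)^{1/2}$ with $\Xi_0$ standard Gaussian. Since $U^\top U/n\to I$ in probability, both $U$ and $\widetilde Y$ have the form $\Xi_0\{I+o_p(1)\}$.

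Let $\Xi_d$ be the data matrix of the $\xi_{dj}$. The matrix $\Xi=[\Xi_0,\dots,\Xi_D]$ is standard Gaussian, has a fixed number of columns, and is independent of $\mathbf Z$. We have
$$\widetilde Y-S_dW_{ds}=\Xi\Psi_d,$$
where $\Psi_d$ is affine in $W_{ds}$. Up to $o_p(1)$ errors in its coefficients, $\Psi_d$ has the block $I-W_{ds}$ in position $0$, the block $-\operatorname{diag}_j(\sigma_{dj})W_{ds}$ in position $d$, and zeros elsewhere.

Minimizing (3) over the $z$-blocks gives $W_{dz}=\sum_aT_{da}\Xi\Psi_a$. The remaining loss is proportional to $\sum_{d,l}\operatorname{tr}(\Psi_d^\top\Xi^\top M_{dl}\Xi\Psi_l)$. Since $\|M\|\le\|\Omega\|$, Lemma 2 and Chebyshev's inequality give $\nu^{-1}\Xi^\top M_{dl}\Xi=Q_{dl}I+o_p(1)$. Up to $o_p(1)$ errors in its coefficients, the loss is therefore proportional to
$$\sum_{d,l}Q_{dl}\langle I-W_{ds},I-W_{ls}\rangle+\sum_dQ_{dd}\|\operatorname{diag}_j(\sigma_{dj})W_{ds}\|_F^2.$$
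This quadratic is uniformly strongly convex and separates over matrix positions. Its minimizer is diagonal and satisfies (5). This proves the first claim. It also shows that, at the minimizer,
$$\Psi_a^\top\Psi_{a'}=\operatorname{diag}_j\{(V_j)_{aa'}\}+o_p(1).$$

Next, let $N_{aa'}=T_{da}^\top\operatorname{Cov}(z_d,z_l)T_{la'}$, so that
$$\widehat W_{dz}^\top\operatorname{Cov}(z_d,z_l)\widehat W_{lz}=\sum_{a,a'}\Psi_a^\top\Xi^\top N_{aa'}\Xi\Psi_{a'}.$$
Each $N_{aa'}$ is independent of $\Xi$, has rank at most $m=\min(m_d,m_l)$, and has norm $O_p(1/\nu)$ by Lemma 2. Hence $\operatorname{tr}N_{aa'}=O_p(m/\nu)$ and
$$\Xi^\top N_{aa'}\Xi=(\operatorname{tr}N_{aa'})I+O_p(\sqrt m/\nu).$$
The second claim follows from (14) with $V=V_j$. ∎

**Proof of Theorem 2.** Fix $d$ and $j$, drop the index $j$, and put $v_0=c_d^2(\sigma_d^4+\sigma_d^2)$. By (7), $c_d^2\mathcal E_d^{\rm sep}=\sum_{i\ge1}\gamma_d^iv_0$. We compare this series with (6) term by term.

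*Step 1: a lower bound valid for every $\Omega\succ0$.* Let $z,z'$ be independent $N(0,R_k)$ vectors, and set $J_k=\operatorname{diag}(z')G_k\operatorname{diag}(z)Q$. Then
$$\mathcal L(Y)=\frac1\nu\sum_k\mathbb E(J_kYJ_k^\top). \tag{10}$$
For $k\in I_d$, the variable $z_dz_d'$ has second moment one, and
$$B_k:=\mathbb E(z_dz_d'J_k)=\operatorname{diag}(R_k\mathbf e_d)\,G_k\operatorname{diag}(R_k\mathbf e_d)\,Q.$$
For $Y\succeq0$, the Cauchy–Schwarz inequality gives $\mathbb E(J_kYJ_k^\top)\succeq B_kYB_k^\top$. Let $B$ be the average of $B_k$ over $k\in I_d$. By convexity,
$$\mathcal L(Y)\succeq\frac1\nu\sum_{k\in I_d}B_kYB_k^\top\succeq\gamma_dBYB^\top. \tag{11}$$
Since $\operatorname{diag}(R_k\mathbf e_d)Q\mathbf e_d=(R_k\circ Q)\mathbf e_d$, we have $B_k\mathbf e_d=\mathbf e_d$. Iterating (11) and using $V\succeq tt^\top+\sigma_d^2c_d^2\mathbf e_d\mathbf e_d^\top$ yields
$$\{\mathcal L^i(V)\}_{dd}\ge\gamma_d^i\{(B^it)_d^2+\sigma_d^2c_d^2\}. \tag{12}$$

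We record two further properties. First, $B_k$ is self-adjoint and positive semidefinite for the inner product $x^\top Qx'$. Its eigenvalues are at most one, because $R_k\succeq R_k\mathbf e_d\mathbf e_d^\top R_k$ implies
$$R_k\circ Q\succeq\operatorname{diag}(R_k\mathbf e_d)\,Q\operatorname{diag}(R_k\mathbf e_d).$$
Secondly, if $R_k\mathbf e_d=\mathbf e_d$, then $B_k$ equals the projection $B_0=\mathbf e_d\mathbf e_d^\top Q/Q_{dd}$. By (5), $(B_0t)_d=\sigma_d^2c_d$.

*Step 2: $Q$ is an agreement matrix.* Suppose $D=2$. For $k\in I_1\cap I_2$, put $\rho=(R_k)_{12}$. Then
$$R_k\circ G_k=\frac{1}{Q_{11}Q_{22}-\rho^2Q_{12}^2}\begin{pmatrix}Q_{22}&-\rho^2Q_{12}\\-\rho^2Q_{12}&Q_{11}\end{pmatrix}.$$
This is $\vartheta_kQ^{-1}$ plus a nonnegative diagonal matrix, where
$$\vartheta_k=\frac{\rho^2\det Q}{Q_{11}Q_{22}-\rho^2Q_{12}^2}\in[0,1].$$
For all other $k$, $R_k\circ G_k$ is nonnegative and diagonal. Hence (4) gives $Q=(1-\vartheta)(\Omega^{-1}+P)^{-1}$, with $0\le\vartheta\le\bar\gamma$ and $P$ nonnegative and diagonal.

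For general $D$, only indices $k\le q$ contribute to the off-diagonal part of $F(Q)$. Therefore $Q=(\Omega^{-1}+P)^{-1}+O(q/\nu)$, again with $P$ nonnegative and diagonal.

In both cases $\|P\|\le C$ by Lemma 1. By Lemma 3, if $D=2$ or $q/\nu$ is small enough, $Q$ lies in a fixed compact set of agreement matrices.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus every $G_k$ is entrywise nonnegative. With $P'=\operatorname{diag}_l(Q_{ll}\sigma_l^2)$, equation (5) gives
$$c=(Q+P')^{-1}Q\mathbf 1,\qquad t=(Q+P')^{-1}P'\mathbf 1,\qquad Qt=P'c.$$
All entries of these three vectors are positive, and by compactness they are bounded away from zero.

*Step 3: the term $i=1$.* For $k\in I_d$, Step 2 gives
$$(B_kt)_d=\sum_l(G_k)_{dl}(R_k)_{ld}(Qt)_l\ \ge\ (G_k)_{dd}(Qt)_d\ \ge\ \frac{(Qt)_d}{Q_{dd}}=\sigma_d^2c_d.$$
The second inequality is strict unless $R_k\mathbf e_d=\mathbf e_d$. In that remaining case, $(B_k)_{dl}=Q_{dl}/Q_{dd}\neq0$ for $l\ne d$. In either case,
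$$(B_kVB_k^\top)_{dd}=(B_kt)_d^2+\sum_l(B_k)_{dl}^2\sigma_l^2c_l^2>v_0.$$
There are finitely many possibilities for the set $\{l:k\in I_l\}$. For each of them, both sides are continuous in $Q$ and the loadings, which range over a compact set. So (11) gives $\{\mathcal L(V)\}_{dd}\ge(1+\delta_1)\gamma_dv_0$ for a fixed $\delta_1>0$.

*Step 4: the terms $i\ge2$.* Suppose $D=2$ and, without loss of generality, $d=1$. The vector $f=\mathbf e_2-(Q_{12}/Q_{11})\mathbf e_1$ is $Q$-orthogonal to the eigenvector $\mathbf e_1$ of $B$. Hence $Bf=\mu f$ for some $\mu\ge0$. By (5), $t=\sigma_1^2c_1\mathbf e_1+t_2f$, so
$$(B^it)_1=\sigma_1^2c_1-\mu^it_2Q_{12}/Q_{11}\ge\sigma_1^2c_1.$$
By (12), every term is at least $\gamma_d^iv_0$.

For general $D$, we have $B_k=B_0$ for $k>q$. In the operator norm of the $Q$-inner product, $B$ and $B_0$ are contractions at distance at most $q/m_d$. Hence $\|B^i-B_0\|\le Ciq/m_d$, and (12) gives
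$$\sum_{i\ge2}\{\mathcal L^i(V)\}_{dd}\ \ge\ \sum_{i\ge2}\gamma_d^i\Big(v_0-\frac{Ciq}{m_d}\Big)\ \ge\ \sum_{i\ge2}\gamma_d^iv_0-C\gamma_d\frac q\nu.$$
For $q/\nu$ small enough, the last term is at most $\delta_1\gamma_dv_0/2$.

In both cases, $\Gamma_{dd}\ge c_d^2\mathcal E_d^{\rm sep}+\delta_1\gamma_dv_0/2$. Since $\gamma_dv_0\ge(1-\bar\gamma)c_d^2\mathcal E_d^{\rm sep}$, the theorem follows. ∎

**Proof of Corollary 1.** The $c_{dj}$ are bounded away from zero by Step 2 above. By Theorems 1 and 2, with probability tending to one, the matrix $E_d^\top E_d$ for JACA exceeds that for separate LDA by at least $\delta\gamma_dI$. This gives the representation with added noise.

The Bayes rule for the less noisy score is almost surely unique and is not constant, because the class means are distinct. The added noise has full support, so no function of the noisier score reproduces that rule almost surely. The misclassification rate is therefore strictly larger.

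For $d\ne l$, $|(\Gamma_j)_{dl}|\le Cq/\nu$. If $q=o(\min_dm_d)$, the cross-covariances of the estimation noise are thus $o_p(\sqrt{\gamma_d\gamma_l})$ for both estimators, and the same argument applies jointly. For $K=2$, the correlation between two scores is
$$\{1+o_p(\gamma_d+\gamma_l)\}\,(1+\sigma_d^2+\mathcal E_d)^{-1/2}(1+\sigma_l^2+\mathcal E_l)^{-1/2},$$
and Theorem 2 gives the last claim. ∎

**Proof of Proposition 1.** Let $L$ be a large integer, $D=1+L+L^2$ and $\alpha=1/D$, and let $\nu$ run through multiples of four. Take two disjoint sets of $\nu/4$ factors, with data matrices $Z_a$ and $Z_b$ and all loadings equal to one.

- View 1 contains both sets and has $\sigma_1^2=5$.
- Each of $L^2$ views contains only $Z_a$ and has $\sigma_d=L^{-2}$.
- Each of the other $L$ views contains only $Z_b$ and has $\sigma_d^2=L$.

Write $Y=\widetilde Y$, and let $P_X$ be the projection onto the columns of $X$. For this $\alpha$, the objective (3) is proportional to
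$$\min_v\Big\{\|Y-v\|_2^2+\sum_d\|X_dw_d-v\|_2^2\Big\}.$$
Minimizing over the $w_d$ first gives $\widehat w_1=X_1^+\{I+\sum_d(I-P_{X_d})\}^{-1}Y$.

Put $N=[Y,Z_a]$ and $\Pi=I-P_{Z_b}$. For each fixed $L$, the following bounds hold with probability tending to one, with constants independent of $L$. The matrices $[Y,Z_a,Z_b]/\sqrt\nu$ and $X_1/\sqrt\nu$ have singular values bounded above and below. For views of the second kind, $\|P_{X_d}-P_N\|\le CL^{-2}$. For views of the third kind, $I-P_{X_d}=\Pi-f_df_d^\top$, where the unit vectors $f_d$ have pairwise inner products $1/(1+L)+o_p(1)$. Thus $\|\sum f_df_d^\top\|\le3$, and
$$I+\sum_d(I-P_{X_d})=L\{L(I-P_N)+\Pi\}+O(1).$$
Since $P_N\Pi P_N\succeq\delta P_N$, block inversion gives
$$\{L(I-P_N)+\Pi\}^{-1}=N(N^\top\Pi N)^{-1}N^\top+O(1/L).$$
Let $(h_0,h)=(N^\top\Pi N)^{-1}N^\top Y$. Then $L\widehat w_1=X_1^+(h_0Y+Z_ah)+O(1/L)$.

With $S=Z_a^\top\Pi Z_a$, the equations for $(h_0,h)$ are
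$$h=S^{-1}Z_a^\top(Y-h_0\Pi Y),\qquad h_0\,Y^\top(I-P_{[Z_a,Z_b]})Y=Y^\top(I-\Pi Z_aS^{-1}Z_a^\top)Y.$$
As in the proof of Theorem 1, quadratic forms in $Y$ concentrate around traces. The two traces here are $\nu/2$ and $3\nu/4$, so $h_0\to3/2$.

Separate LDA, $X_1^+Y$, has signal coefficient $\widehat c\to1/6$. Each of its two $z$-blocks has squared norm tending to $5/12$. Up to $O(1/L)$, the vector $L\widehat w_1/h_0$ differs from it only in the $Z_a$-block, which changes from $S^{-1}Z_a^\top\Pi(Y-\widehat cS_1)$ to
$$S^{-1}Z_a^\top\{\Pi(Y/h_0-\widehat cS_1)+(I-\Pi)Y/h_0\}.$$
The matrix $S$ is Wishart of dimension $\nu/4$ with $3\nu/4$ degrees of freedom. The Marchenko–Pastur law and the bound on its smallest eigenvalue give $\operatorname{tr}S^{-1}\to1/2$ and $\nu\operatorname{tr}S^{-2}\to3/2$. The matrix $Z_a^\top(I-\Pi)Z_a$ is an independent Wishart matrix with $\nu/4$ degrees of freedom. Hence the squared norm of the new block tends to
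$$\frac12\Big\{\Big(\frac23-\frac16\Big)^2+\frac5{36}\Big\}+\frac49\cdot\frac38=\frac{13}{36}.$$
By Theorem 1, the ratio of the risks is
$$\frac{13/36+5/12}{5/6}+O(1/L)=\frac{14}{15}+O(1/L),$$
which is below $0.95$ for large $L$. ∎

**Proof of Theorem 3.** In part 1, $R_k\mathbf e_d=\mathbf e_d$ for all $k\in I_d$, so $B=B_0$. Summing (12) over $i$ proves the claim.

For part 2, drop the index $j$ and put $\beta=1-\alpha$. At $\beta=0$,
$$Q=\operatorname{diag}_d(1-\gamma_d),\qquad \mathcal L(Y)_{dl}=\gamma_{dl}Y_{dl},\qquad t_l=\frac{\sigma_l^2}{1+\sigma_l^2}.$$
The remaining identities hold up to $O(\beta^2)$. By (13), for $l\ne d$,
$$\omega_l:=-\frac{Q_{dl}}{Q_{dd}}=\frac{\beta(1-\gamma_l)}{(D-1)(1-\gamma_{dl})}.$$
For $k\in I_d$, row $d$ of $G_k\operatorname{diag}(z)Q$ has diagonal entry $z_d$ and other entries $\omega_l\{(R_k)_{dl}z_l-z_d\}$. Thus (10) gives
$$\mathcal L(Y)_{dd}=\gamma_dY_{dd}+2\sum_{l\ne d}\omega_l(\gamma_{dl}-\gamma_d)Y_{dl}.$$
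By (5), $t_d=\sigma_d^2c_d+\sum_{l\ne d}\omega_lt_l$, so $V_{dd}=v_0+2t_d\sum_{l\ne d}\omega_lt_l$.

We have $\Gamma=\mathcal L(V+\Gamma)$, and at $\beta=0$ the off-diagonal entries of $V+\Gamma$ are $t_dt_l/(1-\gamma_{dl})$. Substituting gives
$$(1-\gamma_d)\Gamma_{dd}=\gamma_dv_0+2(1-\gamma_d)\,t_d\sum_{l\ne d}\frac{\omega_lt_l\gamma_{dl}}{1-\gamma_{dl}}.$$
Divide by $\gamma_dv_0$. The left side becomes $\mathcal E_d(\Omega_\alpha)/\mathcal E_d^{\rm sep}$, and $v_0=t_d$ at $\beta=0$. This gives the stated derivative. ∎

**Proof of Theorem 4.** Put $\tau_d=\{\kappa_d(\sigma_d^4+\sigma_d^2)/n\}^{1/2}$ and $\mu_d=a_d\tau_d\sqrt{\log p}$, so that $D\lambda_d=c_d\mu_d$. As in Step 2 of the proof of Theorem 2, $c_d>0$.

By Assumption 1, $x_d=\Delta_ds_d+x_d^\perp$. Here $x_d^\perp$ is Gaussian, is independent of $(y,s_1,\dots,s_D)$, and has covariance $\Sigma_d^\perp\preceq\Sigma_d$. In particular, $\Sigma_d\theta_d=(1+\sigma_d^2)\Delta_d$.

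Let $\psi_d=\sum_l\Omega_{dl}(\widetilde Y-c_lS_l)$. By (5), its population version is uncorrelated with $s_d$ and has variance
$$(\Omega t)_d^2+\sum_l\Omega_{dl}^2\sigma_l^2c_l^2=nc_d^2\tau_d^2.$$
Conditioning on the labels and scores therefore gives
$$n^{-1}X_d^\top\psi_d=c_d\tau_d\{1+O_p(n^{-1/2})\}g_d+O_p(n^{-1/2})\Delta_d,\qquad g_d\sim N(0,\Sigma_d^\perp).$$
With probability tending to one, $\|g_d\|_\infty\le\sqrt{2\log p}$, and hence $\|n^{-1}X_d^\top\psi_d\|_\infty\le(1-\delta)c_d\mu_d$.

Let $h_d=\widehat w_d-c_d\theta_d$, let $\mathcal S_d$ be the support of $\theta_d$, and let $\widehat H$ be the Hessian of (3). Comparing the objective at $(\widehat w_d)$ and $(c_d\theta_d)$ gives
$$\tfrac12h^\top\widehat Hh\le\sum_dc_d\mu_d\big(2\|h_{d,\mathcal S_d}\|_1-\delta\|h_{d,\mathcal S_d^c}\|_1\big).$$
In particular, $\|h\|_1\le C\sqrt r\|h\|_2$. The population Hessian is at least $\lambda_{\min}(\Omega)\operatorname{diag}(\Sigma_1,\dots,\Sigma_D)$. By Bernstein's inequality, the sample covariances have largest entrywise error $O_p(\sqrt{\log p/n})=o_p(1/r)$. Therefore
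$$\|h\|_2=O_p(\sqrt{r\log p/n}),\qquad\|h\|_1=O_p(r\sqrt{\log p/n}).$$

The optimality condition for view $d$ is
$$n^{-1}X_d^\top\psi_d-\sum_l\Omega_{dl}\,n^{-1}X_d^\top X_lh_l=c_d\mu_d\zeta,\qquad\zeta\in\partial\|\widehat w_d\|_1.$$
Replace $n^{-1}X_d^\top X_l$ by $\Sigma_d$ if $l=d$, and by $\Delta_d\Delta_l^\top$ otherwise. By Assumption 3, the resulting error is $o_p\{(rn)^{-1/2}\}$ in the maximum norm. The terms parallel to $\Delta_d$ are multiples of $\Sigma_d\theta_d$, with coefficients $O_p(\sqrt{r\log p/n})$. So, with an error of the same order,
$$\Sigma_d(\widehat c\,\theta_d-\widehat w_d)+c_d\tau_dg_d=c_d\mu_d\zeta,\qquad\widehat c=c_d+O_p(\sqrt{r\log p/n}).$$
Divide by $\widehat c$ and replace $c_d/\widehat c$ by one, at a further cost of $O_p(\sqrt r\log p/n)$. In the notation of Lemma 4, with $(\Sigma,\theta,\mu)=(\Sigma_d,\theta_d,\mu_d)$, this says that
$$\widehat w_d/\widehat c=v(\tau_dg_d+f),\qquad\|f\|_\infty=o_p\{(rn)^{-1/2}\}.$$
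That lemma gives $\|\widehat w_d/\widehat c-v(\tau_dg_d)\|_2=o_p(n^{-1/2})$.

Now apply the same argument with $\alpha=1$ and $\lfloor n/\kappa_d\rfloor$ subjects. The law of $g_d$ is unchanged. The numbers $\tau_d$ and $\mu_d$ change by a factor $1+O(1/n)$, which is absorbed in $f$. Couple the samples by drawing a common $g_d$ and then each sample from its conditional law. Since $\|v(\tau_dg_d)\|_2=\|\theta_d\|_2+o_p(1)$ is bounded away from zero, the result follows. ∎

## Appendix B. Supporting lemmas

In Lemmas 1 and 2, $\Omega$ may vary with $n$, provided its eigenvalues stay in a compact subset of $(0,\infty)$. Write $\Gamma(V)=\sum_{i\ge1}\mathcal L^i(V)$.

**Lemma 1.** *Equation (4) has a unique solution $Q\succ0$. It satisfies $\delta I\preceq Q\preceq\Omega$, and $\|\mathcal L^i\|\le C(1-\delta)^i$. If $\widetilde Q\succ0$ satisfies (4) up to an error of sufficiently small norm $\eta$, then $\|\widetilde Q-Q\|\le C\eta$. For bounded symmetric $V$, replacing $\Omega^{-1}$ by $\Omega^{-1}+\tau V$ changes the solution to*
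$$Q-\tau Q\{V+\Gamma(V)\}Q+O(\tau^2), \tag{13}$$
*uniformly in $n$.*

*Proof.* Let $\Phi(X)=F(X^{-1})$. This map is homogeneous of degree one, is increasing by the Schur product theorem, and satisfies $\Phi(I)=\operatorname{diag}_d(\gamma_d)$. Iterating $X\mapsto\Omega^{-1}+\Phi(X)$ from $\Omega^{-1}$ gives an increasing sequence bounded by $(1-\bar\gamma)^{-1}\|\Omega^{-1}\|I$. Its limit provides a solution with the stated bounds.

Suppose $X_i=P_i+\Phi(X_i)$ for $i=1,2$, with $0\prec P_1\preceq aP_2$. Let $a'$ be the least number with $X_1\preceq a'X_2$. Then
$$X_1\preceq aP_2+a'\Phi(X_2)=a'X_2-(a'-a)P_2,$$
which forces $a'\le a$. Using this comparison in both directions proves uniqueness and stability.

The map $\mathcal L$ is the derivative of $\Phi$ at $X=Q^{-1}$. It preserves the semidefinite order, and $\mathcal L(X)=\Phi(X)=X-\Omega^{-1}\preceq(1-\delta)X$. This bounds its powers. The derivatives of $\Phi$ are bounded near $X$, uniformly in $n$, since at most $D\nu$ of the $R_k$ are nonzero. The implicit function theorem now gives (13). ∎

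For a $D\nu\times D\nu$ matrix, let $\overline{\operatorname{tr}}$ denote the $D\times D$ matrix of the traces of its blocks, divided by $\nu$.

**Lemma 2.** *Under Assumptions 1 and 2, $\|T\|^2=O_p(1/\nu)$ and $\overline{\operatorname{tr}}M=Q+o_p(1)$. For bounded deterministic $V\succeq0$,*
$$\sum_{a,a'}V_{aa'}\operatorname{tr}\{T_{da}^\top\operatorname{Cov}(z_d,z_l)T_{la'}\}=\Gamma(V)_{dl}+o_p(\sqrt{\gamma_d\gamma_l}). \tag{14}$$

*Proof.* We use two standard inequalities. A standard Gaussian $N\times m$ matrix has smallest singular value at least $\sqrt N-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). For a standard normal vector $g$ and a fixed matrix $P$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr(|g^\top Pg-\operatorname{tr}P|>x)\le2\exp\{-\delta\min(x^2/\|P\|_F^2,\ x/\|P\|)\}.$$

Let $H_{-i}$ be $H$ computed without row $i$ of every $Z_d$. Since $H\succeq\lambda_{\min}(\Omega)\mathbf Z^\top\mathbf Z$, and likewise for $H_{-i}$, the first inequality shows that $\|H^{-1}\|$ and all $\|H_{-i}^{-1}\|$ are at most $C/\nu$ with probability tending to one. The bound on $T$ follows from $TT^\top\preceq\|\Omega\|H^{-1}$.

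If the columns of $O$ are an orthonormal basis of $\ker\mathbf Z^\top$, then
$$M=O(O^\top\boldsymbol\Omega^{-1}O)^{-1}O^\top. \tag{15}$$
Consequently $\widehat Q:=\overline{\operatorname{tr}}M$ satisfies $(1-\bar\gamma)\lambda_{\min}(\Omega)I\preceq\widehat Q\preceq\Omega$.

*Deleting one group of variables.* Let $\mathbf z_k$ be the $D\nu\times D$ matrix of the columns of $\mathbf Z$ with index $k$, padded with zero columns. Let $[H^{-1}]_k$ and $T_k$ be the corresponding block of $H^{-1}$ and rows of $T$, padded in the same way. Let $M^{(k)}$ be $M$ computed without those columns. Block inversion gives
$$[H^{-1}]_k=(\mathbf z_k^\top M^{(k)}\mathbf z_k)^+,\qquad T_k=[H^{-1}]_k\,\mathbf z_k^\top M^{(k)}.$$
The matrix $M^{(k)}$ is independent of $\mathbf z_k$, has norm at most $\|\Omega\|$, and differs from $M$ by a matrix of rank at most $D$.

Put $\widehat G_k=(R_k\circ\widehat Q)^+$ and $\widehat Q^V=\overline{\operatorname{tr}}\{M(V\otimes I)M\}$. The Hanson–Wright inequality and a union bound give, uniformly in $k$,
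$$\nu[H^{-1}]_k=\widehat G_k+o_p(1),\qquad \nu\,T_k(V\otimes I)T_k^\top=\widehat G_k(R_k\circ\widehat Q^V)\widehat G_k+o_p(1). \tag{16}$$

*Deleting one row.* Let $\mathbf z^i$ consist of the $D$ rows of $\mathbf Z$ with index $i$. By the Woodbury identity, the corresponding $D\times D$ block of $M$ is $(\Omega^{-1}+\mathbf z^iH_{-i}^{-1}\mathbf z^{i\top})^{-1}$. Uniformly in $i$,
$$\mathbf z^iH_{-i}^{-1}\mathbf z^{i\top}=\sum_kR_k\circ[H_{-i}^{-1}]_k+o_p(1)=F(\widehat Q)+o_p(1).$$
The first equality is the Hanson–Wright inequality. The second uses (16) and the fact that $H_{-i}^{-1}-H^{-1}$ has rank at most $D$ and norm at most $C/\nu$. Averaging the blocks over $i$ and inverting gives $\widehat Q^{-1}=\Omega^{-1}+F(\widehat Q)+o_p(1)$. By Lemma 1, $\widehat Q=Q+o_p(1)$.

*The variance.* By (15), replacing $\Omega^{-1}$ by $\Omega^{-1}+\tau V$ changes $\widehat Q$ to $\widehat Q-\tau\widehat Q^V+O(\tau^2)$. For fixed small $\tau>0$, the convergence just proved shows that this differs from (13) by $o_p(1)$. Letting $n\to\infty$ and then $\tau\to0$ gives
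$$\widehat Q^V=Q\{V+\Gamma(V)\}Q+o_p(1).$$
The left side of (14) equals $\sum_k(R_k)_{dl}\{T_k(V\otimes I)T_k^\top\}_{dl}$, a sum with at most $\min(m_d,m_l)$ nonzero terms. Substituting (16) and using $\mathcal L\{V+\Gamma(V)\}=\Gamma(V)$ completes the proof. ∎

**Lemma 3.** *If $\Omega$ is an agreement matrix and $P$ is nonnegative and diagonal, then $(\Omega^{-1}+P)^{-1}$ is an agreement matrix.*

*Proof.* By induction it suffices to take $P=a\mathbf e_d\mathbf e_d^\top$. The new matrix is
$$\Omega-\frac{a}{1+a\Omega_{dd}}\,\Omega\mathbf e_d\mathbf e_d^\top\Omega.$$
Row and column $d$ are divided by $1+a\Omega_{dd}$. The other off-diagonal entries do not increase, and the other row sums do not decrease. ∎

**Lemma 4.** *Let $\Sigma$ have eigenvalues bounded away from zero and infinity, let $\theta$ have at most $r$ nonzero entries, and let $\mu>0$. Define*
$$v(f)=\arg\min_v\big\{\tfrac12(v-\theta)^\top\Sigma(v-\theta)-f^\top v+\mu\|v\|_1\big\}.$$
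*If $\|f\|_\infty,\|f'\|_\infty\le(1-\delta)\mu$, then*
$$\|v(f)-\theta\|_2\le C\mu\sqrt r,\qquad\|v(f)-v(f')\|_2\le C\sqrt r\,\|f-f'\|_\infty.$$

*Proof.* Put $h=v(f)-\theta$. Comparing the objective at $v(f)$ and $\theta$ gives $\frac12h^\top\Sigma h\le2\mu\sqrt r\|h\|_2$, which proves the first bound.

At each nonzero coordinate of $v(f)$, the optimality condition gives $|(\Sigma h)_i|\ge\delta\mu$. So $v(f)$ has at most $Cr$ nonzero coordinates, and so does $v(f')$. For $h'=v(f)-v(f')$, monotonicity of the subdifferential gives
$$h'^\top\Sigma h'\le(f-f')^\top h'\le C\sqrt r\,\|f-f'\|_\infty\|h'\|_2,$$
which proves the second bound. ∎

## References

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. *NeurIPS*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

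Ding, D. Y., Li, S., Narasimhan, B. and Tibshirani, R. (2022). Cooperative learning for multiview analysis. *PNAS* 119. arXiv:2112.12337.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

Gross, S. M. and Tibshirani, R. (2015). Collaborative regression. *Biostatistics* 16.

Kakade, S. M. and Foster, D. P. (2007). Multi-view regression via canonical correlation analysis. *COLT*.

Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *Journal of Multivariate Analysis* 89.

Rosenberg, D. S. and Bartlett, P. L. (2007). The Rademacher complexity of co-regularized kernel classes. *AISTATS*.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.

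Sindhwani, V., Niyogi, P. and Belkin, M. (2005). A co-regularization approach to semi-supervised learning with multiple views. *ICML Workshop on Learning with Multiple Views*.

Wang, W. (2019). Everything old is new again: a multi-view learning approach to learning using privileged information and distillation. arXiv:1903.03694.

Wang, W. and Zhou, Z.-H. (2017). Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403.

Yates, R. D. (1995). A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications* 13.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 57.

Zhang, Y. and Gaynanova, I. (2018). Joint association and classification analysis of multi-view data. arXiv:1811.08511.
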